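\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dive}{div}

\title{Invariance Pressure of Thin Subsets of Control Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much invariance pressure is lost when the initial states in a control set $D$ with compact closure are restricted to a compact set $K\subset\inte D$ without interior points. For smooth systems satisfying the Lie algebra rank condition on $\overline D$, the loss is at most $(\Lambda^{+}+r\Lambda^{-})(d-\underline{\dim}_{B}K)$. Here $d$ is the state dimension, $\Lambda^{\pm}$ are the maximal rates of expansion and contraction, and $r$ is the bracket length needed on $\partial D$. Analytic examples attain this bound for every $r$ and all positive rates. If the rank condition fails on $\partial D$, then even for a locally accessible $C^{\infty}$ system finitely many controls may keep all but an arbitrarily small volume of $D$ in $D$ forever, although the invariance entropy of $D$ is positive.
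\end{abstract}

\section{Introduction}

This paper studies how the invariance pressure of a control set depends on the set of initial states. Colonius, Cossich and Santana \cite[Corollary 4.3]{CCS18} proved that $P_{inv}(f,K,D)$ has the same value, which we call $P_{D}(f)$, for all compact sets $K$ with nonvoid interior in a control set $D$. For invariance entropy this goes back to Kawan \cite{Kaw11a}. We determine how far the hypothesis on $K$ can be weakened.

Invariance entropy is due to Colonius and Kawan \cite{CK09}, see also the monograph \cite{Kaw13}, and invariance pressure was introduced in \cite{CCS19}. Volume arguments give lower bounds for sets $K$ of positive volume; see Kawan \cite{Kaw11b}, Kawan and Da Silva \cite{KDS18} and, for pressure, \cite[Theorem 4.1]{CCS20}. Such bounds are known to match the upper bounds for hyperbolic linear systems \cite[Theorem 5.2]{CCS20} and, in the case of entropy, for uniformly hyperbolic control sets (Da Silva and Kawan \cite{DSK16}). The box dimension of $K$ appears in an upper bound for outer invariance entropy in \cite{CK09}. We assume no hyperbolicity, and we compare the spanning sets for two initial sets directly, without computing either pressure.

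Our main result concerns a $C^{\infty}$ system on a $d$-dimensional manifold and a control set $D$ with nonvoid interior and compact closure. Suppose that the Lie algebra rank condition holds on $\overline D$ and that brackets of length at most $r$ suffice on $\partial D$. Then every nonvoid compact set $K\subset\inte D$ satisfies
\begin{equation}\label{main}
P_{inv}(f,K,D)\ \geq\ P_{inv}(f,K,\overline D)\ \geq\ P_{D}(f)-(\Lambda^{+}+r\Lambda^{-})\,(d-\underline{\dim}_{B}K),
\end{equation}
where $\Lambda^{+}$ and $\Lambda^{-}$ are the maximal rates of expansion and contraction in $\overline D$. In particular, every such set of positive volume, and even every such set of full box dimension, has the pressure $P_{D}(f)$.

Linear systems suggest the constant $\Lambda^{+}$ in \eqref{main}. However, the term $r\Lambda^{-}$ cannot be lowered. For every $r$ and all positive values of $\Lambda^{\pm}$ we give analytic systems for which \eqref{main} is an equality, already in the plane, and in higher dimension also with $f=0$. Nor can the rank condition be replaced by local accessibility. For every compact nowhere dense set $Y\subset\R^{n}$ we construct a locally accessible $C^{\infty}$ system on $\R^{n+2}$ with a control set of positive invariance entropy in which a single control keeps the product of $Y$ with a rectangle forever. Thus, for these product sets and general smooth systems, the hypothesis of nonvoid interior in \cite{CCS18} cannot be weakened at all. That contraction can create strict invariance entropy was shown by Yao \cite{Yao26}, for a target which is a graph over the product of an interval and a Cantor set. Our examples also use a contracting coordinate, but their targets are control sets with nonvoid interior.

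Section \ref{sec2} fixes the notation. Section \ref{sec3} draws two quantitative consequences from the rank condition. Section \ref{sec4} proves \eqref{main} together with a finite-time version, and improves the constant for most members of a family of inner control sets. Section \ref{sec5} shows that \eqref{main} is sharp. Section \ref{sec6} contains the counterexample for locally accessible systems and shows that the polynomial factor in the finite-time bound is optimal up to a logarithm.

\section{Preliminaries}\label{sec2}

This section collects the standing assumptions and the known facts that we use.

\subsection{Control systems}

Let $M$ be a connected Riemannian manifold of dimension $d$ with distance $\varrho$ and volume $\vol$. We write $B(x,\delta)$ for open balls and $N_{\delta}(K)$ for open $\delta$-neighborhoods. Consider
\[
\dot x(t)=F(x(t),\omega(t)),\qquad \omega\in\cU,
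\]
where $F:M\times\R^{m}\to TM$ is of class $C^{\infty}$, each $F_{u}=F(\cdot,u)$ is a vector field, and $\cU$ consists of the measurable functions with values in a compact set $U\subset\R^{m}$. The solutions $\varphi(t,x,\omega)=\varphi_{t,\omega}(x)$ are assumed to exist for all $t\in\R$. The sets of points which can be reached from $x$ and steered to $x$ are $\cO^{+}(x)$ and $\cO^{-}(x)$. The system is \textbf{\textit{locally accessible}} from $x$ if, for every $t>0$, the corresponding sets for times at most $t$ both have nonvoid interior.

A family of vector fields satisfies the \textbf{\textit{rank condition with step $r$}} at $x$ if its iterated Lie brackets of length at most $r$ span $T_{x}M$, where the fields themselves have length one. It satisfies the \textbf{\textit{rank condition}} if this holds for some $r$. For a control system these notions refer to the family $F_{u}$, $u\in U$. We write $e^{tX}$ for the flow of $X$ and use Krener's theorem \cite{Kre74} in the following form, cf.\ \cite[Chapter 4]{Son98}.

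\begin{itemize}
\item[(K)] If a family satisfies the rank condition at $x$ and $\varepsilon>0$, then there are members $X_{1},\dots,X_{d}$ and $t^{*}\in(0,\varepsilon)^{d}$ such that $t\mapsto e^{t_{d}X_{d}}\circ\dots\circ e^{t_{1}X_{1}}(x)$ has rank $d$ at $t^{*}$.
\end{itemize}
Hence the rank condition implies local accessibility. For analytic systems the converse also holds \cite{SJ72}.

A \textbf{\textit{control set}} is a set $D$ which is maximal with the following two properties: every $x\in D$ can be kept in $D$ for all $t\geq0$, and $D\subset\overline{\cO^{+}(x)}$ for all $x\in D$. Throughout, $D$ is a control set with nonvoid interior and compact closure. Its \textbf{\textit{domain of attraction}} $\cA$ is the set of points which can be steered into $\inte D$. This set is open and contains $D$, and $\cO^{-}(x)\subset\cA$ for $x\in\cA$. A trajectory which leaves $D$ cannot return to it (the no-return property, see \cite{CK00,Kaw13}). Therefore
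\begin{equation}\label{noreturn}
x\in D\ \text{ and }\ \varphi(\tau,x,\omega)\in\cA\quad\Longrightarrow\quad\varphi([0,\tau],x,\omega)\subset D .
\end{equation}

For an integer $r\geq1$ we consider the following hypothesis.
\begin{itemize}
\item[(H$_{r}$)] The rank condition holds at every point of $\overline D$, and it holds with step $r$ at every point of $\partial D$.
\end{itemize}
By compactness, the rank condition on $\overline D$ implies (H$_{r}$) for some $r$. The \textbf{\textit{maximal rates of expansion and contraction}} are
\[
\Lambda^{\pm}:=\max\Big\{0,\ \limsup_{t\to\infty}\frac1t\log\sup\big\|(\mathrm{d}\varphi_{t,\omega}(x))^{\pm1}\big\|\Big\},
\]
with the supremum over all $(x,\omega)$ such that $\varphi([0,t],x,\omega)\subset\overline D$. They are finite and do not depend on the Riemannian metric.

\subsection{Invariance pressure}

Let $K\subset D$ be nonvoid and compact, and let $Q\supset D$. A set $\cS\subset\cU$ is $(\tau,K,Q)$-\textbf{\textit{spanning}} if every $x\in K$ satisfies $\varphi([0,\tau],x,\omega)\subset Q$ for some $\omega\in\cS$. For $f\in C(U,\R)$ put $(S_{\tau}f)(\omega)=\int_{0}^{\tau}f(\omega(t))\,dt$ and, following \cite{CCS18},
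\[
a_{\tau}(f,K,Q):=\inf_{\cS}\sum_{\omega\in\cS}e^{(S_{\tau}f)(\omega)},\qquad
P_{inv}(f,K,Q):=\limsup_{\tau\to\infty}\frac1\tau\log a_{\tau}(f,K,Q),
\]
where $\cS$ runs through the $(\tau,K,Q)$-spanning sets. The sum is infinite for infinite $\cS$, since $f$ is bounded. Both quantities increase with $K$ and decrease with $Q$. The \textbf{\textit{outer invariance pressure}} is $P_{out}(f,K,\overline D)=\lim_{\varepsilon\to0}P_{inv}(f,K,N_{\varepsilon}(\overline D))$. The number $a_{\tau}(0,K,Q)$ is the least cardinality of a spanning set, and $h_{inv}(K,Q)=P_{inv}(0,K,Q)$ is the \textbf{\textit{invariance entropy}}.

By \cite[Corollary 4.3]{CCS18}, the value
\[
P_{D}(f):=P_{inv}(f,K',D)
\]
is the same for all compact $K'\subset D$ with nonvoid interior. We put $h_{D}:=P_{D}(0)$. Adding a closed ball to $K$ shows that $P_{inv}(f,K,D)\leq P_{D}(f)$ for every compact $K\subset D$. We measure the size of $K$ by
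\begin{equation}\label{codim}
\codim K:=d-\underline{\dim}_{B}K=\limsup_{\delta\to0}\frac{\log\vol N_{\delta}(K)}{\log\delta},
\end{equation}
where $\underline{\dim}_{B}$ is the lower box dimension, cf.\ \cite{Fal03}. It is at least the Hausdorff dimension, so our lower bounds also hold with the latter.

\section{Consequences of the rank condition}\label{sec3}

We first show that the domain of attraction is not too thin near any point of $\overline D$. Then we count the controls needed to steer a compact set close to a set of small volume.

\subsection{Balls in the domain of attraction}

The next lemma is an accessibility estimate of a familiar kind. Its proof uses the standard passage to a free nilpotent group, cf.\ Rothschild and Stein \cite{RS76} and Sussmann \cite{Sus87}. We include it because we need the centers of all the balls to be given by a single diffeomorphism.

\begin{lemma}\label{balls}
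Let $X_{1},\dots,X_{k}$ be complete smooth vector fields which satisfy the rank condition with step $r$ on a compact set $\Gamma$. Then there are indices $i_{1},\dots,i_{l}$, a point $t^{*}\in(0,\infty)^{l}$ and $c>0$ such that the maps $\Phi_{t}:=e^{t_{l}X_{i_{l}}}\circ\dots\circ e^{t_{1}X_{i_{1}}}$ satisfy, for all sufficiently small $\varepsilon>0$,
\[
B(\Phi_{\varepsilon t^{*}}(x),c\varepsilon^{r})\subset\{\Phi_{t}(x);\ t\in(0,\infty)^{l}\}\quad\text{for all }x\in\Gamma .
\]
\end{lemma}

\begin{proof}
Let $\mathbb T$ be the free associative algebra with unit on letters $Z_{1},\dots,Z_{k}$, modulo the words of length greater than $r$. We take the remaining words as an orthonormal basis. Let $\mathfrak g\subset\mathbb T$ be the Lie algebra generated by the letters, and put $l=\dim\mathfrak g$. Apply (K) to the left invariant fields $Z_{i}$ on the Lie group $\exp\mathfrak g$. This gives indices $i_{1},\dots,i_{l}$ and a point $t^{*}$ such that
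\[
\sigma(t):=\exp(t_{1}Z_{i_{1}})\cdots\exp(t_{l}Z_{i_{l}})
\]
maps a bounded open neighborhood $W\subset(0,\infty)^{l}$ of $t^{*}$ diffeomorphically onto an open subset of $\exp\mathfrak g$.

Let $\Delta_{\varepsilon}$ be the automorphism of $\mathbb T$ which multiplies each letter by $\varepsilon$. It preserves $\mathfrak g$, and $\Delta_{\varepsilon}\sigma(t)=\sigma(\varepsilon t)$. For $\varepsilon\leq1$ and $\eta\in\mathfrak g$ we have $|\varepsilon^{r}\Delta_{\varepsilon}^{-1}\eta|\leq|\eta|$. Hence there is $\eta_{0}>0$, independent of $\varepsilon$, such that for $|\eta|\leq\eta_{0}$ the equation
\[
\sigma(t)=\exp(\varepsilon^{r}\Delta_{\varepsilon}^{-1}\eta)\,\sigma(t^{*})
\]
has a solution $t(\varepsilon,\eta)\in W$ which is continuous in $\eta$. Applying $\Delta_{\varepsilon}$ we get
\begin{equation}\label{group}
\sigma(\varepsilon t(\varepsilon,\eta))=\exp(\varepsilon^{r}\eta)\,\sigma(\varepsilon t^{*})=\sigma(\varepsilon t^{*})+\varepsilon^{r}\eta+O(\varepsilon^{r+1}).
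\end{equation}

The choices made so far depend only on $k$ and $r$. Splitting $\Gamma$ into finitely many compact pieces, we may therefore work in one chart. Let $\pi_{x}:\mathbb T\to\R^{d}$ be the linear map with $\pi_{x}(1)=x$ and $\pi_{x}(Z_{j_{1}}\cdots Z_{j_{s}})=(X_{j_{1}}\cdots X_{j_{s}}\mathrm{id})(x)$ for $s\leq r$, where the fields act as differential operators. Taylor's formula gives $\Phi_{t}(x)=\pi_{x}\sigma(t)+O(|t|^{r+1})$. By \eqref{group},
\[
\Phi_{\varepsilon t(\varepsilon,\eta)}(x)=\Phi_{\varepsilon t^{*}}(x)+\varepsilon^{r}\pi_{x}\eta+O(\varepsilon^{r+1}),
\]
uniformly for $x\in\Gamma$ and $|\eta|\leq\eta_{0}$.

The map $\pi_{x}$ sends a formal bracket of length at most $r$ to the value at $x$ of the corresponding Lie bracket. Thus $\pi_{x}|_{\mathfrak g}$ is surjective and has a right inverse $R_{x}$ whose norm is bounded on $\Gamma$. For a small constant $c>0$ the continuous map
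\[
H(\xi):=\varepsilon^{-r}\big(\Phi_{\varepsilon t(\varepsilon,R_{x}\xi)}(x)-\Phi_{\varepsilon t^{*}}(x)\big)=\xi+O(\varepsilon)
\]
is defined on the ball $|\xi|\leq2c$. If $\varepsilon$ is small and $|\xi_{0}|\leq c$, then $\xi\mapsto\xi_{0}+\xi-H(\xi)$ maps this ball into itself. By Brouwer's theorem $\xi_{0}$ is a value of $H$. The assertion follows, since the Euclidean and Riemannian distances are comparable near $\Gamma$.
\end{proof}

\begin{corollary}\label{push}
Assume {\rm(H$_{r}$)}. There are $c_{0}>0$ and diffeomorphisms $\psi_{\varepsilon}$ of $M$, jointly smooth in $(\varepsilon,x)$ and with $\psi_{0}=\mathrm{id}$, such that for all sufficiently small $\varepsilon>0$
\[
B(\psi_{\varepsilon}(x),c_{0}\varepsilon^{r})\subset\cA\quad\text{for all }x\in\overline D .
\]
\end{corollary}

\begin{proof}
Finitely many fields $F_{u_{1}},\dots,F_{u_{k}}$ satisfy the rank condition with step $r$ on a compact neighborhood $\Gamma$ of $\partial D$. Apply Lemma \ref{balls} to $X_{i}=-F_{u_{i}}$ and put $\psi_{\varepsilon}=\Phi_{\varepsilon t^{*}}$. For $x\in D\cap\Gamma$ the ball lies in $\cO^{-}(x)\subset\cA$. The set $D\setminus\Gamma$ has compact closure in $\inte D$, so for its points the ball lies in $D$ once $\varepsilon$ is small. Since the balls are open and $\psi_{\varepsilon}$ is continuous, the inclusion extends to $x\in\overline D$.
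\end{proof}

\subsection{Steering into small sets}

In this subsection the rank condition is needed only on $D$. Fix nonvoid compact sets $K'\subset D$ and $K_{1}\subset\inte D$.

\begin{lemma}\label{mixing}
Suppose that the rank condition holds on $D$. There are constants $c_{1},T>0$, a compact metric space $\Theta$ with a Borel probability measure $\mathbb P$, and maps $G_{\theta}=\varphi_{T_{\theta},\nu_{\theta}}$ with $T_{\theta}\in[0,T]$ and $\nu_{\theta}\in\cU$, $\theta\in\Theta$, with the following properties. The point $G_{\theta}(x)$ is continuous in $(\theta,x)$, the maps $G_{\theta}$ have a common Lipschitz constant on $K'$, and
\begin{equation}\label{doeblin}
\mathbb P\{\theta;\ G_{\theta}(x)\in V\}\geq c_{1}\vol V\quad\text{for all }x\in K'\text{ and all Borel sets }V\subset K_{1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(p,q)\in K'\times K_{1}$. By (K) there are $u_{1},\dots,u_{d}\in U$ and $t^{*}\in(0,\infty)^{d}$ such that $t\mapsto e^{t_{d}F_{u_{d}}}\circ\dots\circ e^{t_{1}F_{u_{1}}}(p)$ has rank $d$ at $t^{*}$ and its value $p'$ at $t^{*}$ lies in $\cA$. By local accessibility, $\cO^{-}(q)$ contains a nonvoid open subset of $D$, and this subset can be reached from $p'$. Hence $\varphi_{s,\nu}(p')=q$ for some $s>0$ and $\nu\in\cU$. The smooth map
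\[
G(t,x):=\varphi_{s,\nu}\circ e^{t_{d}F_{u_{d}}}\circ\dots\circ e^{t_{1}F_{u_{1}}}(x)
\]
satisfies $G(t^{*},p)=q$, and $\partial_{t}G(t^{*},p)$ is invertible.

Let $I\subset(0,\infty)^{d}$ be a compact cube centered at $t^{*}$. The inverse function theorem, applied to $(t,x)\mapsto(G(t,x),x)$, gives open neighborhoods $W$ of $p$ and $W'$ of $q$ with $W'\subset G(I,x)$ for all $x\in W$. The maps $G(\cdot,x)$, $x\in K'$, have a common Lipschitz constant on $I$. Thus for $x\in W\cap K'$ the set $\{t\in I;\ G(t,x)\in V\}$ has Lebesgue measure at least a positive constant times $\vol(V\cap W')$.

Cover $K'\times K_{1}$ by finitely many of the products $W\times W'$, and let $\Theta$ be the disjoint union of the corresponding cubes with normalized Lebesgue measure. For fixed $x\in K'$, the sets $W'$ of those products with $x\in W$ cover $K_{1}$. Summing over them gives \eqref{doeblin}.
\end{proof}

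The following random covering argument is modeled on Rogers \cite{Rog57}.

\begin{lemma}\label{cover}
Suppose that the rank condition holds on $D$, and let $f\in C(U,\R)$. There is $C>0$ with the following property. Let $\tau>0$, $\omega\in\cU$ and $\delta\in(0,\frac12)$, and let $V\subset K_{1}$ be a Borel set of positive volume with $\varphi_{\tau,\omega}(N_{\delta}(V))\subset\cA$. Then
\[
a_{\tau}(f,K',D)\leq C\,\frac{\log(1/\delta)}{\vol V}\,e^{(S_{\tau}f)(\omega)} .
\]
\end{lemma}

\begin{proof}
Let $L$ be the Lipschitz constant from Lemma \ref{mixing}. Cover $K'$ by at most $C_{1}\delta^{-d}$ open balls of radius $\delta/L$ with centers in $K'$. Choose $\theta_{1},\dots,\theta_{J}$ independently with law $\mathbb P$. By \eqref{doeblin}, the probability that some center is mapped into $V$ by none of the $G_{\theta_{j}}$ is at most $C_{1}\delta^{-d}\exp(-c_{1}J\vol V)$. This is less than one for some $J\leq C_{2}\log(1/\delta)/\vol V$. For a suitable choice of the $\theta_{j}$, every $x\in K'$ is therefore mapped into $N_{\delta}(V)$ by some $G_{\theta_{j}}$.

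Let $\omega_{j}$ be the control which equals $\nu_{\theta_{j}}$ up to time $T_{\theta_{j}}$ and $\omega(\cdot-T_{\theta_{j}})$ afterwards. For every $x\in K'$ there is $j$ with $\varphi(T_{\theta_{j}}+\tau,x,\omega_{j})\in\cA$. By \eqref{noreturn} the $\omega_{j}$ form a $(\tau,K',D)$-spanning set. Finally, $(S_{\tau}f)(\omega_{j})\leq(S_{\tau}f)(\omega)+2T\|f\|_{\infty}$.
\end{proof}

\section{A lower bound for the invariance pressure}\label{sec4}

In this section we prove \eqref{main}. We start by passing from the rates $\Lambda^{\pm}$ to estimates for nearby trajectories.

\begin{lemma}\label{tube}
Let $\lambda_{0}>\Lambda^{+}$ and $\mu_{0}>\Lambda^{-}$. There are $C,\eta>0$ such that the following holds for all $\tau>0$ and any two trajectories $x_{t},y_{t}$, $t\in[0,\tau]$, of the same control with $x_{t}\in\overline D$ for all $t$.
\begin{itemize}
\item[i)] If $\varrho(x_{0},y_{0})\leq\eta e^{-\lambda_{0}\tau}$, then $\varrho(x_{t},y_{t})\leq Ce^{\lambda_{0}\tau}\varrho(x_{0},y_{0})$ on $[0,\tau]$.
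\item[ii)] If $\varrho(x_{\tau},y_{\tau})\leq\eta e^{-\mu_{0}\tau}$, then $\varrho(x_{t},y_{t})\leq Ce^{\mu_{0}\tau}\varrho(x_{\tau},y_{\tau})$ on $[0,\tau]$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $T>0$ such that $\|\mathrm{d}\varphi_{T,\omega}(x)\|\leq\frac12e^{\lambda_{0}T}$ whenever $\varphi([0,T],x,\omega)\subset\overline D$. By Gronwall's lemma, if $t\leq T$ and $\varphi([0,t],x,\omega)\subset\overline D$, then the first two derivatives of $\varphi_{t,\omega}$ are bounded on a ball around $x$, with radius and bound independent of $(t,x,\omega)$. Hence there are $C,\eta>0$ such that an initial distance from $x$ of at most $\eta$ grows by a factor at most $C$ in time $t\leq T$, and by a factor at most $e^{\lambda_{0}T}$ in time $T$. Induction over consecutive intervals of length $T$ proves (i). The same argument in reversed time proves (ii).
\end{proof}

\begin{theorem}\label{thmA}
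Assume {\rm(H$_{r}$)}. Let $K\subset\inte D$ and $K'\subset D$ be nonvoid compact sets, let $f\in C(U,\R)$, and let $\lambda>\Lambda^{+}$ and $\mu>\Lambda^{-}$. Then there is $c>0$ such that for all sufficiently large $\tau$
\begin{equation}\label{finite}
a_{\tau}(f,K,\overline D)\geq\frac{c}{\tau}\,\vol\big(N_{\delta}(K)\big)\,a_{\tau}(f,K',D),\qquad\delta:=e^{-(\lambda+r\mu)\tau}.
\end{equation}
Consequently $P_{D}(f)$ is finite, and
\begin{equation}\label{rate}
P_{D}(f)-(\Lambda^{+}+r\Lambda^{-})\codim K\ \leq\ P_{inv}(f,K,\overline D)\ \leq\ P_{inv}(f,K,D)\ \leq\ P_{D}(f).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\lambda_{0}\in(\Lambda^{+},\lambda)$, $\mu_{0}\in(\Lambda^{-},\mu)$ and a compact neighborhood $K_{1}\subset\inte D$ of $K$. Put $\varepsilon=e^{-\mu\tau}$, so that $\delta=e^{-\lambda\tau}\varepsilon^{r}$. Consider a control $\omega$ for which
\[
K_{\omega}:=\{x\in K;\ \varphi([0,\tau],x,\omega)\subset\overline D\}
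\]
is nonvoid. This control need not keep any neighborhood of $K_{\omega}$ in $D$. We show that it keeps a slightly displaced copy of $N_{\delta}(K_{\omega})$ in $D$. With $\psi_{\varepsilon}$ from Corollary \ref{push}, let
\[
\Psi:=\varphi_{\tau,\omega}^{-1}\circ\psi_{\varepsilon}\circ\varphi_{\tau,\omega},\qquad V:=\Psi(N_{\delta}(K_{\omega})).
\]
All estimates below hold for large $\tau$, uniformly in $\omega$ and in the points considered.

\textbf{Step 1:} We show that $V\subset K_{1}$ and $\varphi_{\tau,\omega}(N_{\delta}(V))\subset\cA$. Let $x\in K_{\omega}$, $y\in B(x,\delta)$ and $z=\Psi(y)$, and denote their trajectories under $\omega$ by $x_{t},y_{t},z_{t}$. Lemma \ref{tube}(i) gives
\begin{equation}\label{xy}
\varrho(x_{t},y_{t})=O(e^{-(\lambda-\lambda_{0})\tau}\varepsilon^{r})\quad\text{on }[0,\tau].
\end{equation}
Since $z_{\tau}=\psi_{\varepsilon}(y_{\tau})$, it follows that
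\begin{equation}\label{endpoint}
\varrho(z_{\tau},\psi_{\varepsilon}(x_{\tau}))=o(\varepsilon^{r}).
\end{equation}
In particular $\varrho(x_{\tau},z_{\tau})=O(\varepsilon)$, and Lemma \ref{tube}(ii) gives
\begin{equation}\label{xz}
\varrho(x_{t},z_{t})=O(e^{-(\mu-\mu_{0})\tau})\quad\text{on }[0,\tau].
\end{equation}
Thus $z\in K_{1}$. By \eqref{endpoint} and Corollary \ref{push} we have $z_{\tau}\in\cA$, so $z_{t}\in D$ on $[0,\tau]$ by \eqref{noreturn}. We may therefore apply Lemma \ref{tube}(i) along $z_{t}$. For $z'\in B(z,\delta)$ it gives $\varrho(\varphi_{\tau,\omega}(z'),z_{\tau})=o(\varepsilon^{r})$. Using \eqref{endpoint} again, we find $\varphi_{\tau,\omega}(z')\in B(\psi_{\varepsilon}(x_{\tau}),c_{0}\varepsilon^{r})\subset\cA$.

\textbf{Step 2:} We estimate the volume of $V$. By Liouville's formula,
\[
|\det\mathrm{d}\Psi(y)|=|\det\mathrm{d}\psi_{\varepsilon}(y_{\tau})|\,\exp\int_{0}^{\tau}\big[\dive F_{\omega(t)}(y_{t})-\dive F_{\omega(t)}(z_{t})\big]dt .
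\]
The first factor is $1+O(\varepsilon)$. The functions $\dive F_{u}$, $u\in U$, are uniformly Lipschitz near $\overline D$. By \eqref{xy} and \eqref{xz} the integrand is exponentially small in $\tau$, so the integral tends to zero. Since $\Psi$ is a diffeomorphism, $\vol V\geq\frac12\vol N_{\delta}(K_{\omega})$.

\textbf{Step 3:} Lemma \ref{cover} and the first two steps give a constant $C$ such that
\[
\vol\big(N_{\delta}(K_{\omega})\big)\,a_{\tau}(f,K',D)\leq C\tau\,e^{(S_{\tau}f)(\omega)}
\]
whenever $K_{\omega}\neq\emptyset$. If $\cS$ is a finite $(\tau,K,\overline D)$-spanning set, then the sets $N_{\delta}(K_{\omega})$, $\omega\in\cS$, cover $N_{\delta}(K)$. Summing over $\cS$ and taking the infimum proves \eqref{finite}.

Now take $K'$ with nonvoid interior. By \eqref{codim},
\[
\liminf_{\tau\to\infty}\frac1\tau\log\vol N_{\delta}(K)=-(\lambda+r\mu)\codim K .
\]
The first inequality in \eqref{rate} follows on letting $\lambda\searrow\Lambda^{+}$ and $\mu\searrow\Lambda^{-}$, and the others hold by monotonicity. If $K$ is a single point, then $P_{inv}(f,K,D)\leq\max f$. Hence $P_{D}(f)$ is finite.
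\end{proof}

The theorem extends \cite[Corollary 4.3]{CCS18} to much smaller initial sets, and to the target $\overline D$, for which no no-return property is assumed.

\begin{corollary}\label{full}
Suppose that the rank condition holds on $\overline D$; this is the case for locally accessible analytic systems. Let $K\subset D$ be compact, and suppose either that $\vol K>0$, or that $K\subset\inte D$ and $\underline{\dim}_{B}K=d$. Then
\[
P_{inv}(f,K,\overline D)=P_{inv}(f,K,D)=P_{D}(f)\quad\text{for all }f\in C(U,\R).
\]
\end{corollary}

\begin{proof}
The second case is contained in \eqref{rate}. In the first case it suffices to show that $K_{0}:=K\cap\partial D$ is a null set, because $K$ then contains a compact subset of $\inte D$ of positive volume. Apply Lemma \ref{balls} on $\Gamma=K_{0}$ to finitely many of the fields $F_{u}$. For small $\varepsilon$ and $x\in K_{0}$, the point $\Phi_{\varepsilon t^{*}}(x)$ lies in the interior of $\cO^{+}(x)\cap\cA$, hence in $\inte D$ by \eqref{noreturn}. Thus $\Phi_{\varepsilon t^{*}}(K_{0})\subset N_{C\varepsilon}(K_{0})\setminus K_{0}$ for some $C$. As $\varepsilon\to0$, the volume of the left-hand side tends to $\vol K_{0}$ and that of the right-hand side tends to zero.
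\end{proof}

\begin{remark}
Among the compact sets $K\subset\R^{d}$ whose box dimension exists, no set of dimension less than $d$ satisfies this conclusion for all analytic systems as above. Indeed, let $K\subset B(0,R-1)$ and consider $\dot x=x+u$ with $|u|\leq R$. Here $D=B(0,R)$, and $h_{D}=d$ by \cite[Theorem 5.2]{CCS20}. For $x_{0}\in K$ the constant control $-x_{0}$ keeps $B(x_{0},e^{-\tau})$ in $D$ up to time $\tau$. Hence $h_{inv}(K,D)\leq\dim_{B}K$.
\end{remark}

The term $r\Lambda^{-}$ comes from the boundary of $D$. For the families which define inner control sets in \cite[Section 5]{CCS18}, it is needed for at most countably many parameters.

\begin{proposition}
Let $U_{\rho}$, $\rho\in[0,1]$, be an increasing family of compact control ranges. Suppose that the system with range $U_{\rho}$ has a control set $D_{\rho}$ with nonvoid interior and compact closure, that it satisfies the rank condition on $\overline{D_{\rho}}$, and that $\overline{D_{\rho}}\subset\inte D_{\rho'}$ for $\rho<\rho'$. Let $f\in C(U_{1},\R)$. Then for all but countably many $\rho$ the system with range $U_{\rho}$ and its expansion rate $\Lambda_{\rho}^{+}$ satisfy
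\[
P_{inv}(f,K,\overline{D_{\rho}})\geq P_{D_{\rho}}(f)-\Lambda^{+}_{\rho}\codim K\quad\text{for all nonvoid compact }K\subset D_{\rho}.
\]
\end{proposition}

\begin{proof}
Let $\rho<\rho'$, $\lambda>\Lambda_{\rho}^{+}$ and $\delta=e^{-\lambda\tau}$. Define $K_{\omega}$ as before, using $U_{\rho}$ and $\overline{D_{\rho}}$. For large $\tau$, Lemma \ref{tube}(i) gives $\varphi_{\tau,\omega}(N_{2\delta}(K_{\omega}))\subset D_{\rho'}$. So Lemma \ref{cover} applies to the range $U_{\rho'}$ with $V=N_{\delta}(K_{\omega})$. As in Step 3 above we get
\[
P_{inv}(f,K,\overline{D_{\rho}})\geq P_{D_{\rho'}}(f)-\Lambda_{\rho}^{+}\codim K .
\]
The function $\rho\mapsto P_{D_{\rho}}(f)$ is nonincreasing, hence continuous off a countable set. At a continuity point $\rho<1$ we let $\rho'\searrow\rho$.
\end{proof}

\section{Invariance pressure for control sets with a cusp}\label{sec5}

In this section we show that the constant in \eqref{rate} is attained. The next lemma identifies the control sets here and in Section \ref{sec6}. The first coordinate of $\R^{d}$ is denoted by $x$, and a set is called forward invariant if no trajectory leaves it in positive time.

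\begin{lemma}\label{identify}
Let $M=\R^{d}$, let $A\subset\R^{d}$ be open, and put $D=A\cap\{x\leq x^{*}\}$ and $D^{\circ}=A\cap\{x<x^{*}\}$. Suppose that
\begin{itemize}
\item[i)] the complement of $A$ and the half space $\{x\leq x^{*}\}$ are forward invariant;
\item[ii)] $D^{\circ}$ is nonvoid and connected, and each of its points is an equilibrium, for some control value, about which the system is locally controllable;
\item[iii)] some control value gives $\dot x=-1$.
\end{itemize}
Then $D$ is a control set with interior $D^{\circ}$.
\end{lemma}

\begin{proof}
By (ii), the classes of mutual reachability in $D^{\circ}$ are open, so there is only one class. By (iii), every point of $D$ can be steered within $D$ into $D^{\circ}$, where it can be held fixed. Since $D\subset\overline{D^{\circ}}$, the set $D$ has the two properties of a control set. Any point of a larger set with these properties can be steered into $D^{\circ}$ and is approximately reachable from $D^{\circ}$. By (i) it lies in $A\cap\{x\leq x^{*}\}$.
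\end{proof}

Fix $\lambda,\mu>0$ and integers $r,n\geq1$ and $k\geq0$. Put
\[
\chi:=\lambda+r\mu,\qquad\kappa:=\min\{\lambda/r,\ \mu/2\}.
\]
On $\R\times\R^{n}\times\R^{k}$ consider the analytic control-affine system
\begin{equation}\label{cusp}
\begin{aligned}
\dot x&=-\alpha\mu x+\beta\kappa x\cos x-\gamma,\\
\dot z&=\alpha\lambda z+\beta\kappa rz\cos x+rx^{r-1}v,\\
\dot y&=\lambda\big((1-\alpha)y+w\big).
\end{aligned}
\end{equation}
The control $u=(\alpha,\beta,\gamma,v,w)\in\R^{3}\times\R^{n}\times\R^{k}$ ranges over
\begin{equation}\label{range}
U=\{\alpha,\beta,\gamma\geq0,\ \ \alpha+\beta+\gamma\leq1,\ \ |v|\leq\gamma,\ \ |w|\leq1-\alpha\},
\end{equation}
a compact convex set with nonvoid interior. For $k=0$ the variables $y$ and $w$ are absent. Solutions exist for all times, since the first equation has linear growth and the others are affine in $z$ and $y$. We use the potential
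\[
f(u)=\vartheta(1-\alpha),\qquad\vartheta:=\max\{0,\ n\chi-k\lambda\}.
\]

\begin{theorem}\label{thmB}
The set
\[
D=\{0<x\leq\pi/2,\ \ |z|<x^{r},\ \ |y|<1\}
\]
is a control set of \eqref{cusp}. It satisfies {\rm(H$_{r}$)}, and $\Lambda^{+}=\lambda$, $\Lambda^{-}=\mu$ and $P_{D}(f)=n\chi$. For every $s\in[0,n]$ there is a compact set $K\subset\inte D$ with $\codim K=n-s$ and
\[
P_{inv}(f,K,\overline D)=P_{inv}(f,K,D)=s\chi=P_{D}(f)-(\Lambda^{+}+r\Lambda^{-})\codim K .
\]
\end{theorem}

With $k=0$ this gives equality in \eqref{main} in every dimension $d\geq2$ and for every codimension in $[0,d-1]$. With $k\geq n\chi/\lambda$ we have $f=0$, so the constant is also optimal for invariance entropy.

\begin{proof}
\textbf{Step 1:} The control set. For $x>0$ put $\zeta=z/x^{r}$. The terms with $\beta$ cancel, and
\begin{equation}\label{zeta}
\dot\zeta=\alpha\chi\zeta+\frac rx(\gamma\zeta+v).
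\end{equation}
We apply Lemma \ref{identify} with $A=\{x>0,\ |\zeta|<1,\ |y|<1\}$ and $x^{*}=\pi/2$. The half spaces $\{x\leq0\}$ and $\{x\leq\pi/2\}$ are forward invariant, since $\dot x\leq0$ on their boundaries. Furthermore,
\[
\frac{d}{dt}|\zeta|\geq\frac{r\gamma}{x}(|\zeta|-1)\quad(x>0,\ \zeta\neq0),\qquad\frac{d}{dt}|y|\geq\lambda(1-\alpha)(|y|-1)\quad(y\neq0).
\]
This proves (i).

A point of $D^{\circ}$ is an equilibrium for $\alpha=0$, small $\beta>0$, $\gamma=\beta\kappa x\cos x$, $v=-\gamma\zeta$ and $w=-y$. At this control value, $(\gamma,v,w)$ can be varied in all directions within $U$, and the derivative of the right-hand side of \eqref{cusp} with respect to $(\gamma,v,w)$ is invertible. The linearization test \cite[Section 3.7]{Son98} gives (ii). Finally, $\gamma=1$ gives (iii).

\textbf{Step 2:} Brackets and rates. The linear span of the fields $F_{u}$, $u\in U$, contains $\partial_{x}$, $x^{r-1}\partial_{z_{i}}$ and $\partial_{y_{j}}$. Bracketing $x^{r-1}\partial_{z_{i}}$ with $\partial_{x}$ a total of $r-1$ times gives $(r-1)!\,\partial_{z_{i}}$. So the rank condition holds with step $r$ everywhere.

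The Jacobian of \eqref{cusp} with respect to the state has the diagonal entries
\[
-\alpha\mu+\beta\kappa(\cos x-x\sin x),\qquad\alpha\lambda+\beta\kappa r\cos x,\qquad\lambda(1-\alpha).
\]
On $\overline D$ they lie in $[-\mu,\lambda]$ by the choice of $\kappa$. The only other nonzero entries are those of $\partial\dot z/\partial x$, and these are bounded on $\overline D$. By variation of constants,
\[
\|\mathrm{d}\varphi_{t,\omega}\|\leq C(1+t)e^{\lambda t},\qquad\|(\mathrm{d}\varphi_{t,\omega})^{-1}\|\leq C(1+t)e^{\mu t}
\]
along trajectories in $\overline D$. For $\alpha=1$ the origin is an equilibrium in $\overline D$ at which $\lambda$ and $-\mu$ are eigenvalues. Hence $\Lambda^{+}=\lambda$ and $\Lambda^{-}=\mu$.

\textbf{Step 3:} We show $P_{D}(f)\geq n\chi$. Let $K'\subset D$ be compact with nonvoid interior. Choose a slice $K'\cap\{x=x_{0}\}$ of positive Lebesgue measure in the coordinates $(\zeta,y)$. Suppose that $\omega$ keeps some point of this slice in $D$ on $[0,\tau]$. The function $x(t)$ is the same for the whole slice, and it is positive on $[0,\tau]$. By \eqref{zeta}, the map $(\zeta(0),y(0))\mapsto(\zeta(\tau),y(\tau))$ is affine with determinant at least
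\[
\exp\int_{0}^{\tau}\big[n\chi\alpha+k\lambda(1-\alpha)\big]dt\ \geq\ \exp\big(n\chi\tau-(S_{\tau}f)(\omega)\big).
\]
Therefore the points of the slice which $\omega$ keeps in $D$ lie in a set of measure at most $Ce^{(S_{\tau}f)(\omega)-n\chi\tau}$. Summing over a spanning set gives $a_{\tau}(f,K',D)\geq ce^{n\chi\tau}$ with $c>0$.

\textbf{Step 4:} The thin sets. Let $E$ be a compact subset of the closed unit ball of $\R^{n}$ with box dimension $s$. We take a point for $s=0$, a self-similar Cantor set for $0<s<n$, and the ball for $s=n$. With $q(x)=x^{r}-(x-\frac12)^{r}$ put
\[
K:=\big\{(x,q(x)\xi,y);\ \ 1\leq x\leq\tfrac32,\ \ \xi\in E,\ \ |y|\leq\tfrac12e^{-\lambda/2}\big\}\subset\inte D .
\]
This is a bi-Lipschitz image of the product of $E$ with an interval and a $k$-dimensional ball, so $\codim K=n-s$.

For $\xi'\in E$ let $\omega_{\xi'}$ equal $(0,0,1,-\xi',0)$ on $[0,\frac12]$ and $(1,0,0,0,0)$ afterwards. Then $(S_{\tau}f)(\omega_{\xi'})=\vartheta/2$ for $\tau\geq\frac12$. For $t\geq0$, the trajectory of $(x_{0},q(x_{0})\xi,y_{0})\in K$ is at time $\frac12+t$ at the point
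\begin{equation}\label{explicit}
\big((x_{0}-\tfrac12)e^{-\mu t},\ \ q(x_{0})(\xi-\xi')e^{\lambda t},\ \ e^{\lambda/2}y_{0}\big).
\end{equation}
Since $q(x_{0})\leq2^{r}(x_{0}-\frac12)^{r}$, we get $|\zeta(\tau)|\leq2^{r}|\xi-\xi'|e^{\chi\tau}$. If $|\xi-\xi'|<2^{-r}e^{-\chi\tau}$, the trajectory is thus in $D$ at time $\tau$, and by \eqref{noreturn} on all of $[0,\tau]$. The set $E$ can be covered by $e^{s\chi\tau+o(\tau)}$ balls of this radius with centers in $E$. Hence $P_{inv}(f,K,D)\leq s\chi$.

For $s=n$ the set $K$ has nonvoid interior, so Step 3 gives $P_{D}(f)=n\chi$. For every $s$, Theorem \ref{thmA} now gives $P_{inv}(f,K,\overline D)\geq n\chi-\chi(n-s)=s\chi$.
\end{proof}

\begin{remark}
For $\varepsilon\in(0,1)$, formula \eqref{explicit} shows that the trajectory stays in $N_{\varepsilon}(\overline D)$ on $[0,\tau]$ as soon as $|\xi-\xi'|<2^{-r}\varepsilon e^{-\lambda\tau}$. For $s=n$ this gives
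\[
P_{out}(f,K,\overline D)\leq n\lambda<n\chi=P_{inv}(f,K,\overline D).
\]
Taking $f=0$, we see that the finite gap between strict and outer invariance entropy found by Yao \cite{Yao26} also occurs for the closure of a control set of an analytic system, with an initial set that has nonvoid interior.
\end{remark}

\section{Invariance entropy for nowhere dense initial sets}\label{sec6}

The constant in \eqref{rate} grows with $r$, but for finite $r$ a set of positive volume never loses pressure. We now show that this fails if the rank condition is violated on $\partial D$.

Let $Y\subset\R^{n}$ be nonvoid, compact and nowhere dense. A \textbf{\textit{profile}} is an odd function $b\in C^{\infty}(\R)$ with bounded second derivative, with $b'(x)>0$ for $x\neq0$, and with $b(1)>\diam Y$. Put
\[
\Omega:=\{(x,z)\in\R\times\R^{n};\ 0<x<1,\ \dist(z,Y)<b(x)\}.
\]
This set is open and bounded. It is connected, because its sections increase with $x$, and for $x$ near $1$ they are unions of balls which all contain $Y$. Choose a $C^{\infty}$ function $g$ which is positive on $\Omega$ and zero elsewhere, scaled so that $|\nabla g|\leq1$. Then $g(x,z)\leq|x|$. On $\R\times\R^{n}\times\R$ consider the control-affine system
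\begin{equation}\label{flat}
\dot x=-\alpha x+\beta g(x,z)-\gamma,\qquad\dot z=b'(x)v,\qquad\dot y=(1-\alpha)y+w,
\end{equation}
with the control range \eqref{range} for $k=1$. Its right-hand side is globally Lipschitz in the state. Let
\[
D=\{0<x\leq1,\ \dist(z,Y)<b(x),\ |y|<1\},\qquad K_{Y}=[\tfrac14,\tfrac34]\times Y\times[-\tfrac12,\tfrac12].
\]

\begin{lemma}\label{basic}
For every profile the following assertions hold.
\begin{itemize}
\item[i)] The set $D$ is a control set with interior $\Omega\times(-1,1)$. The system is locally accessible from every point, and the rank condition holds with step one wherever $b'(x)\neq0$.
\item[ii)] One constant control keeps $K_{Y}$ in $\inte D$ for all $t\geq0$.
\item[iii)] Let $B\subset\Omega$ be compact, $K'=B\times[-\frac12,\frac12]$ and $j\geq1$ an integer. Let $\cS$ be a $(3j,K',D)$-spanning set with fewer than $e^{j}/2$ elements. Then for every initial value $(x_{0},z_{0})\in B$ some $\omega\in\cS$ yields $\dist(z(3j),Y)<b(e^{-j})$.
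\end{itemize}
\end{lemma}

\begin{proof}
(i) We apply Lemma \ref{identify} with $A=\{\dist(z,Y)<b(x),\ |y|<1\}$ and $x^{*}=1$. The sets $\{x\leq1\}$ and $\{|y|\geq1\}$ are forward invariant, as in Section \ref{sec5}. To treat $Z=\{\dist(z,Y)\geq b(x)\}$, first replace $g$ by zero. Then the subset $\{x\leq0\}$ of $Z$ is forward invariant, and while $x>0$ we have almost everywhere
\[
\frac{d}{dt}\big[\dist(z,Y)-b(x)\big]\geq b'(x)(-|v|+\alpha x+\gamma)\geq0 .
\]
So solutions of the modified system which start in $Z$ remain there. Since $g$ vanishes on $Z$, they also solve \eqref{flat}. By uniqueness, $Z$ is forward invariant for \eqref{flat}.

A point of $\Omega\times(-1,1)$ is an equilibrium for $\alpha=0$, small $\beta>0$, $\gamma=\beta g(x,z)$, $v=0$ and $w=-y$. Local controllability follows as before by varying $(\gamma,v,w)$. Since $\gamma=1$ gives $\dot x=-1$, the set $D$ is a control set.

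The span of the fields $F_{u}$ contains $\partial_{x}$, $b'(x)\partial_{z_{i}}$ and $\partial_{y}$. This proves the assertion on the rank condition and gives local accessibility for $x\neq0$. With $\gamma=1$ a trajectory leaves the hyperplane $x=0$ at once in both time directions. Hence local accessibility holds there as well.

(ii) For $\alpha=1$ we have $x(t)=x_{0}e^{-t}$, while $z$ and $y$ are constant.

(iii) Call $\omega\in\cS$ expanding if $\int_{0}^{3j}\alpha\,dt<2j$. For such a control, the values $y_{0}$ with $|y(3j)|<1$ form an interval of length less than $2e^{-j}$. These intervals have total length less than one, so some $y_{0}\in[-\frac12,\frac12]$ lies in none of them. For $(x_{0},z_{0})\in B$, the point $(x_{0},z_{0},y_{0})$ must then be kept in $D$ by a control in $\cS$ which is not expanding. In $D$ we have $\dot x\leq(\beta-\alpha)x\leq(1-2\alpha)x$. Thus $x(3j)\leq e^{3j-4j}=e^{-j}$, and $\dist(z(3j),Y)<b(x(3j))\leq b(e^{-j})$.
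\end{proof}

The proof of the next theorem is a finite version of the nested ball argument for Baire's theorem. It works because the profile can be made arbitrarily flat while the Lipschitz constant of the system stays bounded.

\begin{theorem}\label{thmC}
For every nonvoid compact nowhere dense set $Y\subset\R^{n}$ there is a profile such that the locally accessible $C^{\infty}$ system \eqref{flat}, which satisfies the rank condition at every point of $D$, has
\[
h_{inv}(K_{Y},D)=0\qquad\text{and}\qquad h_{D}\geq\tfrac13 .
\]
If $Y$ has positive Lebesgue measure, then for every $\varepsilon>0$ there are a compact set $K_{\varepsilon}\subset\inte D$ with $\vol(D\setminus K_{\varepsilon})<\varepsilon$ and a finite set of controls which is $(\tau,K_{\varepsilon},D)$-spanning for all $\tau>0$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} We fix some constants. Let $b_{0}$ be a smooth odd nondecreasing function with bounded second derivative, with $b_{0}=0$ on $[-\frac12,\frac12]$ and $b_{0}(1)>\diam Y$. Put $L=\|b_{0}''\|_{\infty}+2$. Let $B$ be a closed ball of radius $\ell_{0}>0$ in $\{0<x<1,\ \dist(z,Y)<b_{0}(x)\}$.

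For every $\ell>0$ there is $p(\ell)\in(0,\ell)$ with the following property: each closed ball of radius $\ell$ in $\R\times\R^{n}$ contains a closed ball of radius $p(\ell)$ on which $\dist(z,Y)\geq p(\ell)$. Indeed, the function
\[
z\mapsto\max\{\dist(z',Y);\ |z'-z|\leq\ell/2\}
\]
is continuous and tends to infinity with $|z|$. It is positive because $Y$ is nowhere dense. So it has a positive minimum $m$, and we take $p(\ell)=\frac12\min\{m,\ell\}$.

For $j\geq1$ put $H_{j}=e^{3Lj}$, and define a decreasing sequence and a number $\delta_{j}>0$ by
\[
\ell_{j,0}=\ell_{0},\qquad\ell_{j,i+1}=\frac{p(\ell_{j,i}/H_{j})}{H_{j}},\qquad\delta_{j}=\ell_{j,\lceil e^{j}\rceil}.
\]

\textbf{Step 2:} We choose the profile. For $i\in\mathbb Z$ let $\phi_{i}$ be a smooth even function which is positive for $e^{-i-1}<|x|<e^{-i+1}$ and zero elsewhere. Scale it so that $\|\phi_{i}\|_{C^{|i|+1}}\leq2^{-|i|-2}$ and, if $i\geq1$, also $\int\phi_{i}\leq2^{-i}\min\{\delta_{1},\dots,\delta_{i}\}$. Then
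\[
b(x):=b_{0}(x)+\int_{0}^{x}\sum_{i\in\mathbb Z}\phi_{i}(t)\,dt
\]
is a profile with $|b''|\leq L-1$, and $B\subset\Omega$. Only the terms with $i\geq j$ contribute to $b(e^{-j})$. Hence
\begin{equation}\label{small}
b(e^{-j})\leq\delta_{j}\quad\text{for all }j\geq1 .
\end{equation}
The equations for $(x,z)$ do not involve $y$ and have Lipschitz constant at most $L$. For each control, their time-$3j$ map is therefore a homeomorphism of $\R\times\R^{n}$ which, together with its inverse, has Lipschitz constant $H_{j}$.

\textbf{Step 3:} We estimate $h_{D}$. Let $K'=B\times[-\frac12,\frac12]$. Suppose that $\omega_{1},\dots,\omega_{J}$ form a $(3j,K',D)$-spanning set with $J<e^{j}/2$, and let $\Phi_{1},\dots,\Phi_{J}$ be their time-$3j$ maps on $\R\times\R^{n}$. We construct closed balls $B=B_{0}\supset B_{1}\supset\dots\supset B_{J}$, where $B_{i}$ has radius $\ell_{j,i}$, such that $\dist(z,Y)\geq\delta_{j}$ on $\Phi_{i}(B_{i})$ for $i\geq1$.

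Given $B_{i}$, the set $\Phi_{i+1}(B_{i})$ contains a closed ball of radius $\ell_{j,i}/H_{j}$. This contains a closed ball of radius $p(\ell_{j,i}/H_{j})$ on which
\[
\dist(z,Y)\geq p(\ell_{j,i}/H_{j})\geq\ell_{j,i+1}\geq\delta_{j}.
\]
The preimage of the latter ball under $\Phi_{i+1}$ lies in $B_{i}$ and contains a closed ball $B_{i+1}$ of radius $\ell_{j,i+1}$.

By \eqref{small}, any point of $B_{J}$ contradicts Lemma \ref{basic}(iii). Hence $a_{3j}(0,K',D)\geq e^{j}/2$ for all $j$, and $h_{D}\geq\frac13$. On the other hand, $h_{inv}(K_{Y},D)=0$ by Lemma \ref{basic}(ii).

\textbf{Step 4:} Suppose that $Y$ has positive measure. Choose a nonvoid compact set $K''\subset\inte D$ with $\vol(D\setminus K'')<\varepsilon/2$. The rank condition holds on $D$, so Lemma \ref{mixing} applies to the initial set $K''$ and to $V=K_{1}=K_{Y}$. For independent $\theta_{1},\dots,\theta_{J}$ consider the compact set
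\[
K_{\varepsilon}:=K_{Y}\cup\Big(K''\cap\bigcup_{i=1}^{J}G_{\theta_{i}}^{-1}(K_{Y})\Big).
\]
By Fubini's theorem, the expected volume of $K''\setminus K_{\varepsilon}$ is at most $(1-c_{1}\vol K_{Y})^{J}\vol K''$. For large $J$ some choice of the $\theta_{i}$ therefore gives $\vol(D\setminus K_{\varepsilon})<\varepsilon$. Continue each $\nu_{\theta_{i}}$ after time $T_{\theta_{i}}$ by the constant control of Lemma \ref{basic}(ii). By \eqref{noreturn}, these $J$ controls and the constant control itself are $(\tau,K_{\varepsilon},D)$-spanning for every $\tau$.
\end{proof}

Finally we return to systems which satisfy the rank condition. If $K\subset\inte D$ has positive volume, then \eqref{finite} gives $a_{\tau}(f,K',D)\leq C\tau\,a_{\tau}(f,K,D)$ for large $\tau$. The same family of systems shows that the factor $\tau$ is optimal up to a logarithm.

\begin{proposition}
There are a $C^{\infty}$ control-affine system on $\R^{3}$, a bounded control set $D$ satisfying {\rm(H$_{1}$)}, compact sets $K,K'\subset\inte D$ with $\vol K>0$, and $c>0$, such that for all large $\tau$
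\[
a_{\tau}(0,K,D)=1\qquad\text{and}\qquad a_{\tau}(0,K',D)\geq\frac{c\,\tau}{\log\tau}.
\]
\end{proposition}

\begin{proof}
In \eqref{flat} take $n=1$, $b(x)=2x$ and
\[
Y=\Big\{z\in[0,1];\ \dist(z,2^{-i}\mathbb Z)\geq\frac{2^{-i}}{8i^{2}}\text{ for all }i\geq1\Big\}.
\]
This set is compact and nowhere dense, and its measure is at least $1-\sum_{i}(4i^{2})^{-1}>\frac12$. Let $K=K_{Y}$ and $K'=[\frac23,\frac34]\times[0,1]\times[-\frac12,\frac12]$. By Lemma \ref{basic}, only the lower bound remains to be shown.

Consider an interval of radius $\ell=2^{-m}$ with real $m\geq1$, and put $i=\lceil m\rceil\leq2m$. Some point of $2^{-i}\mathbb Z$ is within $\ell/2$ of its center, and this point has distance at least $2^{-i}/(8i^{2})\geq\ell/(64m^{2})$ from $Y$. So the interval contains a closed interval of radius $p(\ell):=\ell/(128m^{2})$ on which $\dist(z,Y)\geq p(\ell)$.

Put $\ell_{0}=\frac12$, $\ell_{i+1}=p(\ell_{i})$ and $m_{i}=\log_{2}(1/\ell_{i})$. Then $m_{i+1}=m_{i}+7+2\log_{2}m_{i}$. Hence $m_{J}\leq1+J(7+2\log_{2}m_{J})$, which gives $m_{J}=O(J\log(J+1))$ for $J\geq1$.

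Since $\dot z=2v$, each control acts on $z$ by a translation. For any $J$ controls, the nesting argument in Step 3 above thus gives $z_{0}\in[0,1]$ such that all of them yield $\dist(z(3j),Y)\geq\ell_{J}$. If they form a $(3j,K',D)$-spanning set, then Lemma \ref{basic}(iii) shows that $J\geq e^{j}/2$ or $\ell_{J}<2e^{-j}$. In both cases $J\geq c\,j/\log j$ for large $j$. The assertion follows, because $a_{\tau}(0,K',D)$ is nondecreasing in $\tau$.
\end{proof}

\end{document}
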